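# How Many Nodes Can Noisy Gossip Expose? Sharp Rank Laws and Centralized Privacy for Most Pairs on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In gossip averaging with independent Gaussian noise, what an observer learns about a target is described by a Gaussian mechanism. Its squared sensitivity per round, the leakage rate, is $1/n$ for a trusted aggregator and $1$ under local differential privacy. Koskela and Kulkarni gave a condition on a Toeplitz symbol under which a pair attains the rate $1/n$. We ask how many pairs can miss this rate, and by how much. For a fixed target, the $k$-th best observer has rate at most $1/(k+1)$. The constant is exact, and the bound also covers private gradient descent on smooth convex losses. For a fixed observer of lazy symmetric gossip, the $k$-th most exposed target has worst-case rate $\Theta(k^{-1}\log(e\min\{k,n/k\}))$. Hence on every connected graph, 99% of the targets have rate $O(1/n)$. With $m\ge2$ observed nodes the worst case becomes $\Theta((m/k)\log(ek/m))$. The upper bounds hold at every horizon and do not involve the mixing time.

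## 1 Introduction

Decentralized learning replaces the server of federated learning by repeated averaging between neighbors in a graph. If every node adds noise to its updates, an adversary who reads a few nodes sees each update mixed with noise from elsewhere. Pairwise network differential privacy (DP) records this protection separately for each target and observer (Cyffers et al., 2022), and Bellet et al. (2026) compute it through matrix mechanisms.

Koskela and Kulkarni (2025) show that for an observed node $i$ and a target $j$, the squared sensitivity after $T$ rounds is governed by a symbol $\mu_{ij}(\theta)$. It is $T/n+O(1)$ when $\mu_{ij}\le1/n$ at all frequencies. They also find that this condition fails for some pairs in sparse random graphs, and for all pairs within distance about $0.166n$ on a large ring. This raises the question of whether a large leakage can be typical, or is always confined to few pairs.

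**This paper.** We sort the leakage rates of one target, or of one observer, and determine how large the $k$-th of them can be over all gossip matrices. At each frequency the symbols of an observer satisfy $\sum_j\mu_{ij}(\theta)=1$. This identity does not settle the question, since each target's guarantee depends on its own worst frequency. On a directed graph, all targets can in fact have rate $\Omega(n^{-1/2})$ at once.

**Our Contributions.**

- **Observers of a fixed target, Theorem 2.** Outside a set of at most $k$ nodes, the entire network jointly learns about the target at rate at most $1/(k+1)$. This is exact at all ranks simultaneously. In particular, every target has an observer for which the symbol condition holds.

- **Targets of a fixed observer, Theorems 4 and 5.** For symmetric gossip and $m$ observed nodes, any $k\ge m$ targets have total rate $O(m\log(ek/m))$. For lazy gossip and one observed node, all but $\beta n$ targets have rate $O(\log(e/\beta)/(\beta n))$, even if the observer knows its own noise.

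- **Matching lower bounds, Theorem 7.** Each of these logarithms is necessary. With a second observed node, or without laziness, every target can have rate $\Omega(\log n/n)$.

**Relation to earlier work.** The sensitivity formula and the single-node symbol are due to Koskela and Kulkarni. Their bounds treat one pair at a time and contain graph-dependent constants. Cyffers et al. introduced the mean privacy loss of an observer. For their protocol, which runs many gossip steps after each noise injection, they match a trusted aggregator on average up to logarithms and a factor of degree over square root of spectral gap. Our bounds concern one gossip step per injection and describe the whole distribution of losses.

The proofs borrow the divisible sandpile, or filling scheme (Rost, 1971; Levine and Peres, 2009), the shifted couplings of Feldman et al. (2018) and Bok et al. (2024), and the maximal theorem of Stein (1970) and Cowling (1983). The potential used for Theorem 4 is a truncated form of the log-determinant potential for online leverage scores (Cohen et al., 2016).

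## 2 Background

### 2.1 Differential Privacy

A mechanism is $g$-GDP if its outputs on neighboring inputs are at least as hard to distinguish as $\mathcal N(0,1)$ and $\mathcal N(g,1)$. This property survives post-processing. An adaptive composition of $T$ Gaussian mechanisms with sensitivity $\Delta$ and noise level $\sigma$ is $(\sqrt T\Delta/\sigma)$-GDP (Dong et al., 2022).

### 2.2 Noisy Gossip Averaging and Views

Throughout, $W\in\mathbb R^{n\times n}$ is nonnegative, doubly stochastic and primitive. We call it *lazy* if it is symmetric and $W\succeq0$. For example, $(I+W)/2$ is lazy whenever $W$ is symmetric. The messages $q_t\in\mathbb R^{n\times d}$ follow
$$q_t=Wq_{t-1}+x_t+u_t,\qquad q_{-1}=0,\tag{2.1}$$
where the entries of the $u_t$ are independent $\mathcal N(0,\sigma^2)$. Neighboring inputs differ only at a target $j$, by at most $1$ in norm in each round.

The view of a set $\mathcal O\not\ni j$ of $m$ nodes is $(Sq_t)_{t<T}$, where $S$ selects the rows in $\mathcal O$. A participant that reads all incoming messages corresponds to taking $\mathcal O$ to be its closed neighborhood.

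Let $H_T$ be block lower triangular with blocks $SW^{t-s}$, and let $M=(I_T\otimes e_j)^\top H_T^+H_T(I_T\otimes e_j)$. The view is $(\Delta_T^{(d)}/\sigma)$-GDP, where
$$(\Delta_T^{(d)})^2=\max\{\operatorname{tr}(V^\top MV):V\in\mathbb R^{T\times d}\text{ has rows of norm at most }1\}.$$
This is exact for fixed contributions and remains valid for contributions adapted to the view (Koskela and Kulkarni, Section 3 and Appendix B; Bellet et al., Theorem 8).

**Leakage rates.** Define
$$r(j\to\mathcal O):=\sup_{T,d}\frac{(\Delta_T^{(d)})^2}{T},\qquad \underline r(j\to\mathcal O):=\liminf_{T\to\infty}\frac{(\Delta_T^{(1)})^2}{T}.$$
Then $\underline r\le r\le1$, and the view is $(\sqrt{rT}/\sigma)$-GDP for all $T$ and $d$. If a single observed node $i$ also knows its own noise, its columns are deleted from $H_T$. We write $r^\circ\ge r$ for the resulting rate. The letters $C,c$ denote positive universal constants that may change between occurrences.

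## 3 Finite-Time Privacy through the Symbol

Let $U=[n]\setminus\mathcal O$, $A=(W^\top)_{UU}$ and $B=(W^\top)_{U\mathcal O}$. The spectral radius of $A$ is less than one. For $|w|\ge1$ put $h(w)=(wI-A)^{-1}B$, with rows $h_j(w)$, and
$$\mu_j(w):=\max_{v\in\mathbb C^m\setminus\{0\}}\frac{|h_jv|^2}{\|v\|^2+\|hv\|^2}=h_j(I+h^*h)^{-1}h_j^*.\tag{3.1}$$
For $\mathcal O=\{i\}$, the row $e_i^\top(I-w^{-1}W)^{-1}$ is proportional to $(1,h(w))$. Hence $\mu_j(e^{\mathrm i\theta})$ is the symbol $\mu_{ij}(\theta)$, and $\mu_j(1)=1/n$. In this case we also set $\mu_j^\circ:=|h_j|^2/\|h\|^2$. A bar denotes the maximum over $|w|=1$.

The following technical lemma transfers bounds between symbols and rates.

**Lemma 1.**

(a) For every $W$, we have $r\ge\bar\mu_j$ and $\underline r\ge\bar\mu_j/2$.

(b) If $W$ is symmetric, then $r\le2\bar\mu_j$ and $r^\circ\le2\bar\mu_j^\circ$. Moreover, $\underline r\ge\mu_j(w)/4$ for every real $w$ with $|w|>1$.

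## 4 The Observers of a Fixed Target

The first result needs neither symmetry nor linear dynamics. Consider
$$q_{t,l}=\phi_{t,l}\big((Wq_{t-1})_l\big)+u_{t,l},\qquad l\in[n],\tag{4.1}$$
where each $\phi_{t,l}:\mathbb R^d\to\mathbb R^d$ is $1$-Lipschitz. Neighboring inputs change only the maps $\phi_{t,j}$, each by at most $1$ in the uniform norm.

This includes (2.1). After dividing the messages by the step size $\eta$, it also includes decentralized DP gradient descent with convex $L$-smooth losses, gradient sensitivity $1$ and $\eta\le2/L$. There $\phi_{t,l}(x)=x-\nabla f_l(\eta x)$. Koskela and Kulkarni point out that their accountant does not cover this algorithm, because its gradients depend on unobserved states.

**Theorem 2.** For every $j$ and $1\le k\le n-1$ there is a set $\mathcal E\ni j$ of at most $k$ nodes, depending only on $(W,j,k)$, with the following property. For all $T$, $d$ and maps in (4.1), the joint view of all nodes outside $\mathcal E$ is
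$$\frac1\sigma\sqrt{\frac T{k+1}}\text{-GDP with respect to }j.$$
In particular, the $k$-th largest of the rates $r(j\to i)$, $i\ne j$, is at most $1/(k+1)$.

**Proposition 3.** For every $n$ and $\epsilon>0$ there are a lazy $W$ and a target $j$ whose $k$-th largest rate is at least $1/(k+1)-\epsilon$ for all $1\le k\le n-1$.

**Interpretation and comparison to centralized DP.** Taking $k=n-1$ and applying Lemma 1(a) gives an observer $i$ with $\mu_{ij}\le1/n$ at all frequencies.

Taking $k=\lfloor\beta n\rfloor$ shows that $1/\beta$ times the centralized noise variance protects each target from all but $\beta n$ single-node views. The utility analysis of Koskela and Kulkarni needs only a bound of the form $\Delta_T^2\le aT+b$. With this calibration, its leading term therefore has the centralized $1/n^2$ scaling on every graph, up to the factor $1/\beta$.

If the maximum degree is $D$, at most $k(D+1)$ closed neighborhoods meet $\mathcal E$. The theorem applies to the full view of every other participant.

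## 5 The Targets of a Fixed Observer

Rates are not symmetric in the pair even when $W$ is symmetric, and the bound $1/(k+1)$ fails when the roles are exchanged. Fix $\mathcal O$, and let $r_{(k)}$ and $r^\circ_{(k)}$ denote the $k$-th largest rates over the targets.

**Theorem 4.** Let $W$ be symmetric and $|\mathcal O|=m$. Every set $J$ of $k\ge m$ targets satisfies
$$\sum_{j\in J}r(j\to\mathcal O)\le Cm\log\frac{ek}m.$$
Consequently $r_{(k)}\le C\frac mk\log\frac{ek}m$, and the sum over all targets is at most $Cm\log(en/m)$.

With one observed node, the logarithm disappears for most targets. Let $\gamma_-:=\min\{1,1+\lambda_{\min}(W)\}$. This quantity is unrelated to the gap at the eigenvalue $1$, and it equals $1$ for lazy gossip.

**Theorem 5.** Let $W$ be symmetric and $\mathcal O=\{i\}$. For $1\le k\le n-1$,
$$r^\circ_{(k)}\le\frac Ck\log\frac{en}{k\gamma_-},\qquad r_{(k)}\le\frac Ck\log\Big(e\min\Big\{k,\frac n{k\gamma_-}\Big\}\Big).$$

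Choosing $k=\lfloor\beta n\rfloor+1$ and using $r\ge\mu_j(1)$ gives the next statement.

**Corollary 6.** For every lazy $W$, every observer $i$ and $0<\beta<1$, all but at most $\beta n$ targets satisfy
$$\frac1n\le r(j\to i)\le r^\circ(j\to i)\le\frac{C\log(e/\beta)}{\beta n}.$$

**Proof on a high level.** The symbol is a normalized squared entry of a resolvent. A maximal inequality shows that a band of frequencies on which the normalization changes by a constant factor contributes $O(1)$ in total over all targets. An $\ell^\infty$ bound on $h$ then leaves about $\log k$ relevant bands. For one observed node, $h$ can instead be rescaled to a probability vector, and an $\ell^1$ bound leaves about $\log(n/k)$ bands.

## 6 Matching Lower Bounds

The following bounds hold already for scalar, non-adaptive contributions and long horizons.

**Theorem 7.** Let $1\le m\le k\le n/10$.

(a) There is a lazy $W$ with one observed node for which at least $k$ targets have $\underline r\ge\frac ck\log(e\min\{k,n/k\})$.

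(b) There is a symmetric $W$ with $m$ observed nodes for which at least $k$ targets have $\underline r\ge c\frac mk\log\frac{ek}m$. It can be taken lazy if $m\ge2$.

(c) For infinitely many $n$ there is a lazy $W$ with two observed nodes for which every target has $\underline r\ge c\log n/n$. The same holds for a symmetric, non-lazy $W$ with one observed node.

For $k>n/10$, the lazy case of Theorem 5 is matched on every graph by $r\ge1/n$. Symmetry is also essential.

**Proposition 8.** For infinitely many $n$ there is a non-symmetric $W$ with one observed node for which every target has $\underline r\ge c/\sqrt n$.

**Rings.** The logarithm in the total rate occurs with ordinary weights too. On the ring with weights $1/3$, place the observer at $0$ and take $w=(1+\rho+\rho^{-1})/3$ with $0<\rho<1$. Then $h_x=(\rho^x+\rho^{n-x})/(1+\rho^n)$. For a target at distance $\ell$, the choice $\rho=e^{-1/\ell}$ gives $h_\ell\ge1/(2e)$ and $\|h\|^2\le2\ell$. By Lemma 1(b) its rate is at least $c/\ell$, so the total is $\Theta(\log n)$.

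## 7 Conclusions

A graph can make the centralized rate fail badly only for a small share of the pairs. We determined this share exactly for the observers of a target, and up to constants for the targets of an observer.

The results do not remove the exposure of the exceptional pairs. Theorems 4 and 5 concern the linear model (2.1) and are not claimed for gradients evaluated at hidden states. We have not optimized their constants or the dependence on $\gamma_-$. The examples in Theorem 7 use weights on many scales, and the worst case for Metropolis–Hastings weights remains open.

## A Proof of Lemma 1

A vector $p=H_T^\top y$ satisfies $p_s=W^\top p_{s+1}+S^\top y_s$ with $p_T=0$. After reversing time, the row space of $H_T$ therefore consists of the trajectories $(\xi_t,v_t)_{t<T}$ with arbitrary $v_t\in\mathbb R^m$ and
$$\xi_0=0,\qquad\xi_{t+1}=A\xi_t+Bv_t.$$
For an observer that knows its noise, the coordinates $v_t$ are deleted. Put $\iota=0$ in that case and $\iota=1$ otherwise, and let $E_T=\sum_{t<T}(\|\xi_t\|^2+\iota\|v_t\|^2)$. For $a\in\mathbb C^T$, indexed in reversed time,
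$$a^*Ma=\max\Big|\sum_t\bar a_t\xi_t(j)\Big|^2\Big/E_T,\tag{A.1}$$
where the maximum is over complex trajectories with $E_T>0$. The input $v_t=w^tv$ produces
$$\xi_t=(w^tI-A^t)h(w)v.\tag{A.2}$$

**Part (a).** Take $|w|=1$, a maximizer $v$ in (3.1), and $a_t=w^t$. Since $A^t$ decays geometrically, (A.1) and (A.2) give $a^*Ma\ge T\mu_j(w)-O(1)$. The matrix $V=[\operatorname{Re}a,\operatorname{Im}a]$ has unit rows and $\operatorname{tr}(V^\top MV)=a^*Ma$. Hence $a^*Ma\le(\Delta_T^{(2)})^2$. Treating the two columns separately gives $a^*Ma\le2(\Delta_T^{(1)})^2$.

**Part (b).** We use the method of images. Given a real trajectory, define $\tilde v_s=v_s$ and $\tilde v_{2T-2-s}=-v_s$ for $0\le s\le T-2$, and set $\tilde v_s=0$ at all other times. Its response $\tilde\xi_t$ equals $\xi_t$ for $t<T$.

Fix a unit eigenvector of the symmetric matrix $A$, with eigenvalue $\lambda$, and let $f_s$ be the component of $Bv_s$ along it. Its contribution to $\sum_{t<T}\|\xi_t\|^2$ is
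$$\sum_{s,s'\le T-2}f_sf_{s'}\frac{\lambda^{|s-s'|}-\lambda^{2T-2-s-s'}}{1-\lambda^2}.$$
Its contribution to $\sum_{t\ge0}\|\tilde\xi_t\|^2$ is $\sum_{s,s'}\tilde f_s\tilde f_{s'}\lambda^{|s-s'|}/(1-\lambda^2)$, which is exactly twice as large. Thus the extended trajectory has total energy at most $2E_T$. By Parseval's identity and (3.1),
$$\sum_{t<T}\xi_t(j)^2\le\sum_{t\ge0}\tilde\xi_t(j)^2\le2\bar\mu_jE_T,\tag{A.3}$$
with $\bar\mu_j^\circ$ in place of $\bar\mu_j$ when $\iota=0$.

By (A.1) and Cauchy–Schwarz, $\lambda_{\max}(M)\le2\bar\mu_j$, and likewise for $\iota=0$. The upper bounds follow from $(\Delta_T^{(d)})^2\le T\lambda_{\max}(M)$.

For real $|w|>1$, insert (A.2) with a real maximizer $v$ into (A.3) and let $T\to\infty$. This gives $\mu_j(w)\le2\bar\mu_j$, and part (a) completes the proof. ∎

## B Proofs of Theorem 2 and Proposition 3

**Step 1: the sandpile.** Put $\tau=1/(k+1)\ge1/n$. The equation $(I-W)\bar z=e_j-\mathbf1/n$ is solvable, and we normalize the solution so that $\min_l\bar z_l=0$. Starting from $0$, iterate
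$$z\mapsto(e_j+Wz-\tau\mathbf1)_+.$$
This map is monotone and sends $\bar z$ to a vector at most $\bar z$. The iterates therefore increase to a fixed point $z\le\bar z$. Define
$$\alpha:=e_j+Wz-z=\min\{e_j+Wz,\tau\mathbf1\},\qquad\mathcal E:=\{l:z_l>0\}.$$
Then $0\le\alpha_l\le\tau$ and $\sum_l\alpha_l=1$, so $\|\alpha\|_2^2\le\tau$. Also $j\in\mathcal E$, and $\alpha_l=\tau$ on $\mathcal E$.

Since $\bar z$ has a zero entry, $\mathcal E\ne[n]$. By irreducibility, some $l\notin\mathcal E$ has $(Wz)_l>0$ and hence $\alpha_l>0$. Therefore $|\mathcal E|\tau<1$, that is, $|\mathcal E|\le k$.

**Step 2: the coupling.** Let $\phi,\phi'$ be neighboring families, and let $q$ follow (4.1) with maps $\phi$. Starting from $\tilde q_{-1}=q_{-1}$, define
$$\delta_t=\phi_t(Wq_{t-1})-\phi_t'(W\tilde q_{t-1}),\qquad a_{t,l}=\frac{\alpha_l}{\alpha_l+z_l}\delta_{t,l},\qquad\tilde q_t=\phi_t'(W\tilde q_{t-1})+u_t+a_t,$$
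where $0/0=0$. Suppose $\|q_{t-1,l}-\tilde q_{t-1,l}\|\le z_l$ for all $l$. Then
$$\|\delta_{t,l}\|\le(Wz+e_j)_l=\alpha_l+z_l.$$
Since $q_t-\tilde q_t=\delta_t-a_t$, it follows that $\|a_{t,l}\|\le\alpha_l$ and $\|q_{t,l}-\tilde q_{t,l}\|\le z_l$. By induction, $q$ and $\tilde q$ agree outside $\mathcal E$ at all times.

**Step 3: privacy.** Let $F$ map the noise sequence to the view under $\phi'$. By Step 2, the view under $\phi$ is $F(u+a)$.

The shift $a_t$ is a function of $u_0,\dots,u_{t-1}$. By induction it is also a function of $(u_s+a_s)_{s<t}$. Its Frobenius norm is at most $\sqrt\tau$. Hence $u+a$ and $u$ are the two outputs of an adaptive composition of $T$ Gaussian mechanisms with sensitivity $\sqrt\tau$. Post-processing by $F$ gives the GDP bound.

The sensitivity formula is exact for fixed contributions, so $r(j\to i)\le\tau$ for $i\notin\mathcal E$. At most $k-1$ observers lie in $\mathcal E$. This proves Theorem 2. ∎

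**Proof of Proposition 3.** Take a star with center $j$, and give the edge to leaf $i_l$ the weight $s^l$, $1\le l\le n-1$. Put the remaining mass on the diagonal. This matrix is lazy for small $s$.

Observe $i_k$, and choose $|w|=1$ so that $\zeta=w-1$ has modulus $s^{k+1/2}$. Solving $(wI-A)h=B$ gives
$$h_{i_l}=\frac{s^l}{\zeta+s^l}h_j\quad(l\ne k),\qquad h_j=\Big[1+\frac\zeta{s^k}\Big(1+\sum_{l\ne k}\frac{s^l}{\zeta+s^l}\Big)\Big]^{-1}.$$
As $s\to0$, the vector $h$ tends to $1$ on $j,i_1,\dots,i_{k-1}$ and to $0$ elsewhere. Thus $\mu_j(w)\to1/(k+1)$ for each $k$, and Lemma 1(a) applies. ∎

## C Maximal Inequalities and Proofs of Theorems 4 and 5

### C.1 A Maximal Inequality for Resolvents

We use the following theorem of Cowling (1983), in the form stated by Taggart (2008, Theorem 1.3). Let $(T_t)$ be a self-adjoint semigroup on a $\sigma$-finite measure space that contracts $L^q$ for all $1\le q\le\infty$. If $1<p<\infty$ and $0\le\psi/\pi<\frac12-|\frac1p-\frac12|$, then $f\mapsto\sup_{|\arg z|\le\psi}|T_zf|$ is bounded on $L^p$.

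The bound is uniform over semigroups on finite sets with counting measure. Otherwise a countable direct sum of examples would contradict the theorem.

Let $\Sigma=\{\zeta\ne0:|\arg\zeta|\le3\pi/4\}$.

**Lemma C.1.** Let $\mathcal L=I-P$, where $P$ is real and symmetric with absolute row sums at most $1$. Define $\mathcal Mf=\sup_{\zeta\in\Sigma}|\zeta(\zeta+\mathcal L)^{-1}f|$ coordinatewise. Then
$$\|\mathcal Mf\|_p\le C\|f\|_p\qquad\text{for }p\in\{3/2,2\}.\tag{C.1}$$
For $s>0$ and $\zeta\in\Sigma$,
$$|(\zeta+\mathcal L)^{-1}b|\le3\max\{1,s/|\zeta|\}\,\mathcal M\big[(s+\mathcal L)^{-1}b\big].\tag{C.2}$$
The value $s=0$ is allowed if $\mathcal L$ is invertible.

*Proof.* The semigroup $e^{-t\mathcal L}=e^{-t}e^{tP}$ is self-adjoint and contracts $\ell^1$ and $\ell^\infty$, hence every $\ell^q$. The angle $\psi=7\pi/24$ is admissible for both values of $p$.

Given $\zeta\in\Sigma$, choose $|\varphi|\le\psi$ with $|\varphi+\arg\zeta|\le11\pi/24$. The formula
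$$(\zeta+\mathcal L)^{-1}=e^{\mathrm i\varphi}\int_0^\infty e^{-te^{\mathrm i\varphi}\zeta}e^{-te^{\mathrm i\varphi}\mathcal L}\,dt$$
shows that $\mathcal Mf\le\sup_{|\arg z|\le\psi}|e^{-z\mathcal L}f|/\cos(11\pi/24)$. This proves (C.1).

For $g=(s+\mathcal L)^{-1}b$ we have $(\zeta+\mathcal L)^{-1}b=g+(s-\zeta)(\zeta+\mathcal L)^{-1}g$. Letting $\zeta\to+\infty$ in the definition of $\mathcal M$ gives $|g|\le\mathcal Mg$, and (C.2) follows. ∎

**The two half circles.** Every point $w\ne\pm1$ of the unit circle can be written as $w=\pm(1+\zeta)$ with $\zeta\in\Sigma$ and $|\zeta|\le\sqrt2$. Then
$$h(w)=\pm(\zeta+\mathcal L_\pm)^{-1}B,\qquad\mathcal L_\pm=I\mp A\succ0.\tag{C.3}$$
Lemma C.1 applies to both matrices. We treat the two halves separately, and the points $\pm1$ are covered by continuity.

### C.2 Proof of Theorem 4

Fix one half circle and write $\mathcal L=\mathcal L_\pm$. For $s\ge0$ let
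$$\Gamma(s)=I+B^\top(s+\mathcal L)^{-2}B,\qquad D(s)=-\Gamma'(s)\succeq0.$$
Since $|\zeta+\lambda|\le|\zeta|+\lambda$ for $\lambda\ge0$, we have $I+h^*h\succeq\Gamma(|\zeta|)$. Therefore
$$\mu_j\le h_j\Gamma(|\zeta|)^{-1}h_j^*.\tag{C.4}$$
Also $\|h_j\|_2\le\sum_{t\ge0}(A^tB\mathbf1)_j=1$, because $B\mathbf1=(I-A)\mathbf1$.

**Step 1: a fixed quadratic form.** Let $Q=\sum_av_av_a^\top$ be real and positive semidefinite. Applying (C.2) and (C.1) to each $b=Bv_a$ gives
$$\sum_j\sup_{|\zeta|\ge s}h_jQh_j^*\le C\sum_a\|(s+\mathcal L)^{-1}Bv_a\|^2\le C\operatorname{tr}(Q\Gamma(s)).\tag{C.5}$$

**Step 2: decomposing the normalization.** Put $\tau=k/m$, $K=\Gamma^{-1}$ and $G=(\Gamma+\tau I)^{-1}$. Writing $K=(K-G)+G$ shows that
$$(K-2G)'=KDK-2GDG\preceq2(K-G)D(K-G)=:Q(s).$$
Integrating from $0$ and using $0\preceq G\preceq I/\tau$,
$$K(|\zeta|)\preceq\frac2\tau I+K(0)+\int_0^{|\zeta|}Q(s)\,ds.$$
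Insert this in (C.4). We bound the first term using $\|h_j\|_2\le1$ and the other two using (C.5). This yields
$$\sum_{j\in J}\sup_\zeta\mu_j\le\frac{2k}\tau+Cm+C\int_0^\infty\operatorname{tr}(Q(s)\Gamma(s))\,ds.\tag{C.6}$$

**Step 3: the potential.** Let $F(x)=\int_1^x\frac{\tau^2}{y(y+\tau)^2}\,dy$. For $x\ge1$,
$$0\le F(x)\le\int_1^\infty\frac{\tau\,dy}{y(y+\tau)}=\log(1+\tau).$$
The matrices $K$, $G$ and $\Gamma$ commute, and $\Gamma(K-G)^2=F'(\Gamma)$. Hence
$$\operatorname{tr}(Q\Gamma)=2\operatorname{tr}(F'(\Gamma)D)=-2\frac d{ds}\operatorname{tr}F(\Gamma(s)).$$
Since $\Gamma(\infty)=I$, the integral in (C.6) is at most $2m\log(1+\tau)$. Adding the two half circles and applying Lemma 1(b) proves the bound for $J$.

The bound on the sum over all targets follows. If there are fewer than $m$ targets, it follows from $r\le1$. ∎

### C.3 Proof of Theorem 5

Now $B=b$ is a nonzero nonnegative vector. We first show that for $y>0$,
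$$\#\{j:\bar\mu_j^\circ>y\}\le\frac Cy\log\frac{2+ny}{\gamma_-}.\tag{C.7}$$

**Step 1: eliminating the observer.** Consider the right half circle. The matrix $P=A+bb^\top/(\mathbf1^\top b)$ is symmetric, nonnegative and stochastic. Let $\mathcal L=I-P$. By (C.3),
$$(\zeta+\mathcal L)h=\Big(1-\frac{b^\top h}{\mathbf1^\top b}\Big)b.$$
Since $\zeta+\mathcal L$ is invertible and $h\ne0$, the vector $h$ is a nonzero multiple of
$$\pi_\zeta:=\zeta(\zeta+\mathcal L)^{-1}b/(\mathbf1^\top b).$$
Thus $\mu_j^\circ=|\pi_\zeta(j)|^2/\|\pi_\zeta\|_2^2$.

For real $s>0$, the Neumann series shows that $\pi_s$ is a probability vector. By the spectral theorem, $\nu(s):=\|\pi_s\|_2^2\in[1/n,1]$ is continuous and nondecreasing, and $\|\pi_\zeta\|_2^2\ge\nu(|\zeta|)$. By (C.2), we have $|\pi_\zeta|\le3\mathcal M\pi_s$ whenever $|\zeta|\le s$.

**Step 2: counting by bands.** For $\ell\ge0$ let $\nu_\ell=2^\ell/n$ and
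$$I_\ell=\{s\in(0,\sqrt2]:\nu_\ell\le\nu(s)<2\nu_\ell\}.$$
If $I_\ell$ is nonempty, let $\pi$ be the vector $\pi_s$ at $s=\sup I_\ell$. Then $\|\pi\|_2^2\le2\nu_\ell$. By Cauchy–Schwarz,
$$\|\pi\|_{3/2}^{3/2}\le\|\pi\|_1^{1/2}\|\pi\|_2\le(2\nu_\ell)^{1/2}.$$
If $\mu_j^\circ>y$ at some $\zeta$ with $|\zeta|\in I_\ell$, then $\mathcal M\pi(j)>\frac13\sqrt{y\nu_\ell}$. Apply Markov's inequality and (C.1), once with $p=2$ and once with $p=3/2$. The number of such $j$ is at most
$$C\min\{y^{-1},\,y^{-3/4}\nu_\ell^{-1/4}\}=\frac Cy\min\{1,(ny2^{-\ell})^{1/4}\}.$$
Summing over $\ell\ge0$ gives at most $(C/y)\log(2+ny)$.

**Step 3: the left half circle.** By eigenvalue interlacing, $\mathcal L_-\succeq\gamma_-I$. Cover the range of $|\zeta|$ by $[0,\gamma_-]$ and the intervals $[2^\ell\gamma_-,2^{\ell+1}\gamma_-]$. This takes $O(\log(e/\gamma_-))$ intervals.

On an interval with left endpoint $s$, we have $|\zeta+\lambda|\le2(s+\lambda)$ for all $\lambda\ge\gamma_-$. With $g=(s+\mathcal L_-)^{-1}b$, this gives $\|h\|_2\ge\|g\|_2/2$. Also $|h|\le3\mathcal Mg$ by (C.2), where $\mathcal M$ now belongs to $\mathcal L_-$. Hence
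$$\mu_j^\circ\le36\,(\mathcal Mg(j))^2/\|g\|_2^2.$$
By (C.1), each interval contributes at most $C/y$ targets. This proves (C.7).

**Step 4: conclusion.** Let $y$ be half of the $k$-th largest $\bar\mu_j^\circ$, and put $x=ky$. Then (C.7) gives
$$x\le C\log(2+x)+C\log\frac n{k\gamma_-}.$$
Since $C\log(2+x)\le x/2+C'$ for a universal $C'$, we obtain $x\le C\log(en/(k\gamma_-))$. Lemma 1(b) gives the first bound. The second follows from $r\le r^\circ$ and Theorem 4. ∎

## D Proofs of Theorem 7 and Proposition 8

**Proof strategy.** We place the targets on $R$ levels with separated time scales. At its own scale, each level carries a constant share of the total response. Its nodes then have rate of order $1/p$, where $p$ is the size of a level, although there are of order $pR$ such nodes.

### D.1 Parameters

Let $p,R\ge1$ be integers with $4^{R-1}\le p\le n$. For $1\le\ell\le R$ put
$$\Lambda_\ell=4^{-\ell}/n,\qquad a_\ell=2^{\ell-R-1},\qquad b_\ell=a_\ell\Lambda_\ell.$$
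Then $a_\ell\le1/2$ and $a_\ell^{-2}\le4p$. At the scale $s=\Lambda_\ell$, the numbers $f_l:=b_l/(s+\Lambda_l)$ satisfy
$$f_\ell=a_\ell/2,\qquad f_l\le2^{-|l-\ell|}a_\ell,\qquad\sum_lf_l^2\le a_\ell^2.\tag{D.1}$$
For $l<\ell$ this uses $f_l\le a_l$, and for $l>\ell$ it uses $f_l\le b_l/\Lambda_\ell$.

Given an integer $k$ and $1\le x\le k$, we will choose
$$R=\max\{1,\lfloor\tfrac14\log_2x\rfloor\},\qquad p=\lceil k/R\rceil.\tag{D.2}$$
If $R\ge2$, then $R\le4^R\le\sqrt x\le\sqrt k$, so $p\ge4^R$. In all cases,
$$4^{R-1}\le p\le k,\qquad k\le pR\le2k,\qquad\frac1p\ge\frac{c\log(ex)}k.$$

In the constructions, the diagonal of $W$ completes each row sum to one. If all off-diagonal row sums are at most $1/2$, then $W$ is lazy. All the graphs are connected and have a loop, so $W$ is primitive.

### D.2 Proof of Theorem 7(a)

Use (D.2) with $x=\min\{k,n/k\}$. Take one observer, $p$ nodes on each level, and a reservoir of $V=n-1-pR\ge7n/10$ nodes. Then $V\ge4^Rp$. Indeed, $4^Rp\le4k$ if $R=1$, and $4^Rp\le\sqrt{nk}$ otherwise.

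Join each level-$l$ node to the observer with weight $b_l$, and to each reservoir node with weight $(\Lambda_l-b_l)/V$. This $W$ is lazy.

Take $s=\Lambda_\ell$ and $w=1+s$. The vector $h(w)$ is nonnegative. By symmetry it takes a common value $h_l$ on level $l$ and a common value $h_*$ on the reservoir. Summing the equations $(s+I-A)h=b$ gives $s\mathbf1^\top h+b^\top h=\mathbf1^\top b$. Hence
$$sVh_*\le p\sum_lb_l\le2pb_1=p2^\ell a_\ell s,\qquad\text{so}\qquad Vh_*^2\le pa_\ell^2.$$
The equation at a level-$l$ node is $(s+\Lambda_l)h_l=b_l+(\Lambda_l-b_l)h_*$. It gives $f_l\le h_l\le f_l+h_*$. By (D.1) and $2pR\le V$,
$$\|h\|^2\le2pa_\ell^2+(2pR+V)h_*^2\le4pa_\ell^2.$$
Every node $j$ on level $\ell$ therefore has
$$\mu_j(w)\ge\frac{a_\ell^2/4}{1+4pa_\ell^2}\ge\frac1{32p}.$$
There are $pR\ge k$ nodes on the levels, and Lemma 1(b) completes the proof. ∎

### D.3 Proof of Theorem 7(b) and (c)

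**Two observed nodes.** For each level $l$, join the observers $o_+$ and $o_-$ by $p$ internally disjoint paths of length three. The successive weights are $b_l$, $(\Lambda_l-b_l)/2$ and $b_l$. This construction is lazy.

Take $w=1+\Lambda_\ell$ and $v=e_{o_+}-e_{o_-}$. Direct substitution shows that $h(w)v$ equals $f_l$ and $-f_l$ at the two inner nodes of a level-$l$ path. By (D.1), every inner node $j$ on level $\ell$ has
$$\mu_j(w)\ge\frac{a_\ell^2/4}{2+2pa_\ell^2}\ge\frac cp.\tag{D.3}$$

**One observed node, without laziness.** For each level $l$, attach $p$ paths of length two to the observer, with successive weights $b_l$ and $1-\Lambda_l$.

Take $s=\Lambda_\ell$ and $w=-(1+s)$. On a level-$l$ path, the matrix $s+I+A$ has the block
$$\begin{pmatrix}1+s+\Lambda_l-b_l&1-\Lambda_l\\1-\Lambda_l&1+s+\Lambda_l\end{pmatrix}.$$
Its determinant is $(s+2\Lambda_l)(2+s)-b_l(1+s+\Lambda_l)$. Since $s,\Lambda_l\le1/4$ and $b_l\le\Lambda_l/2$, this lies between $2(s+\Lambda_l)$ and $\frac92(s+\Lambda_l)$.

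By Cramer's rule, both entries of $h(w)$ on the path have modulus between $f_l/6$ and $f_l$. As in (D.3), every node on level $\ell$ has $\mu_j(w)\ge c/p$.

**Part (c).** In either construction take $p=4^{R-1}$ and $n=m+2pR$. Then $1/p\ge c\log n/n$, and Lemma 1(b) applies to every target.

**Part (b).** Let $g=\max\{1,\lfloor m/2\rfloor\}$ and $k'=\lceil k/g\rceil$, so that $k/m\le k'\le6k/m$. Take $g$ disjoint copies of the appropriate construction, with parameters from (D.2) for $x=k'$ and with $k'$ in place of $k$. The copies contain between $k$ and $8k$ targets, so they fit among the $n$ nodes.

Connect all $m$ observers by a path with small weights. This changes neither $A$ nor $B$. Attach any remaining nodes to one observer as leaves. Choose their weights so small that they add at most $1$ to $\|h(w)v\|^2$ at each of the finitely many points used above.

The test vector $v$ of one copy produces no response in the other copies, so the bound $\mu_j(w)\ge c/p$ persists. Finally, $1/p\ge c\frac mk\log\frac{ek}m$. ∎

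### D.4 Proof of Proposition 8

Fix $Q\ge2$ and take an observer $o$ together with one directed cycle $x_1\to\dots\to x_p\to x_1$ of each length $Q\le p<2Q$. Then $n\ge Q^2$.

Define $W^\top$ as the following transition matrix. All cycle transitions have probability $1$, except that $x_p$ moves to $x_1$ with probability $1-\epsilon$ and to $o$ with probability $\epsilon$. The observer moves to the first node of each cycle with probability $\epsilon$, and otherwise stays in place. This matrix is doubly stochastic and primitive for small $\epsilon$.

For $|w|=1$, every node on the cycle of length $p$ has
$$|h_j(w)|=\frac\epsilon{|w^p-(1-\epsilon)|}.$$
At $w=e^{2\pi\mathrm i/p}$ this equals $1$ on that cycle. On every other cycle it tends to $0$ with $\epsilon$, because $p$ divides none of the other lengths. For small $\epsilon$, every target thus has $\bar\mu_j\ge1/(2Q+1)$, and Lemma 1(a) gives $\underline r\ge c/\sqrt n$. ∎
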